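# A Provable Advantage of Gauss–Newton over Damped Newton Methods for Training Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Iteration lower bounds are established for damped Newton methods for training shallow neural networks (NNs), on problems that the Gauss–Newton method solves immediately. They answer a question of Martens, who asked whether the observed advantage of the Gauss–Newton matrix over the Hessian can be justified rigorously when both are properly damped. The bounds cover trust regions, cubic regularization and Levenberg-type damping, whatever rule selects the damping. For the exact Hessian, we consider any dataset meeting a mild condition on its labels and a randomly initialized NN with a sufficiently sharp softplus activation. Newton's method then needs a number of steps polynomial in the width to halve the loss, whereas every Gauss–Newton step reduces the loss by a polynomial factor. For curvature computed on mini-batches, as in Hessian-free optimization, we give a ReLU regression problem on which Gauss–Newton needs one step and Newton's method needs exponentially many in the width. In both cases the Hessian is a low-rank perturbation of a block-diagonal matrix, so a few neurons with negative curvature dictate the damping of the whole network. The main mathematical challenge is to show that no choice of steps can eliminate these neurons.

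## 1 Introduction

Although the Gauss–Newton matrix is usually introduced as an approximation of the Hessian, it has repeatedly been found to train neural networks (NNs) better than the Hessian itself [2, 15, 16]. The indefiniteness of the Hessian does not by itself explain this, because damping makes the quadratic model convex, and trust-region methods can even profit from negative curvature. Among the open questions that close his survey, Martens [16] asks whether the advantage can be justified rigorously for NNs when both methods are properly damped. The available convergence theorems for NNs [1, 4, 18, 19, 22] are upper bounds, and in the infinite-width limit of [18] the two methods coincide.

In this paper, we answer the question affirmatively by separating the iteration complexities of the two methods. We study the NN

$$
f_\theta(x)=\frac AN\sum_{i=1}^N c^i\sigma(w^i\cdot x),\qquad \theta=(\theta^i)_{i=1}^N,\quad \theta^i=(c^i,w^i)\in\mathbb R^{1+d}, \tag{1}
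$$

with both layers trained. The output scale $A>0$ is constant in the mean-field scaling and of order $\sqrt N$ in the kernel scaling [9]. For a dataset $(x^m,y^m)_{m=1}^M$, the loss is

$$
L(\theta)=\frac1{2M}\sum_{m=1}^M\big(y^m-f_\theta(x^m)\big)^2. \tag{2}
$$

Let $Q$ be a curvature matrix at $\theta$. It is the Hessian for a *Newton step* and the Gauss–Newton matrix for a *Gauss–Newton step*. Fix $\eta\in(0,1)$. We call a step $\theta^+=\theta+\alpha z$ with $\alpha\in(0,1]$ **properly damped** if, for some $\gamma\ge0$,

$$
(Q+\gamma\,\mathrm{Id})z=-\nabla L(\theta),\qquad Q+\gamma\,\mathrm{Id}\succeq0, \tag{3}
$$

$$
L(\theta)-L(\theta^+)\ge\eta\alpha\gamma|z|^2. \tag{4}
$$

Condition (3) says that $z$ minimizes a convex damped model, which is allowed to be singular. Condition (4) follows from the usual acceptance tests. In particular, the definition covers the accepted steps of trust-region methods, of cubic regularization, and of Levenberg-type damping with a ratio test (see Lemma 11).

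**Contributions.** Our results are as follows.

- *Separation with the exact Hessian.* On any dataset with a nonzero label at a vertex of the convex hull of its inputs, properly damped Newton methods need $N^{\Omega(1)}$ steps to halve the loss of a sharp softplus NN. From the same initialization, each Gauss–Newton step divides the loss by $N^{\Omega(1)}$ (see Theorem 4 and Corollary 5).
- *A speed limit for sub-sampled Hessians.* For piecewise linear activations, symmetric inputs and noisy labels, $T$ Newton steps with curvature batches of size $B$ add at most $O(\sqrt B\,T\log T)$ to a bound on the Lipschitz constant of the NN. This holds from every initialization, even with exact gradients (see Theorem 8).
- *Exponential separation.* On an XOR-type problem with isotropic inputs, one sub-sampled Gauss–Newton step reaches excess risk $O(1/B)$. Sub-sampled Newton methods need $e^{\Omega(N)}$ steps to halve the excess risk (see Theorem 9).
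- *Mathematical challenges.* Negative curvature at initialization is not enough for a lower bound, since a nearly singular step can expel the responsible neurons from the region where they create it. We prove that other neurons replace them, simultaneously for all choices of the damping (see Remark 6).

**Organization of the paper.** Section 2.1 lists the assumptions, and Section 2.2 writes the Newton step neuron by neuron. Sections 2.3 and 2.4 treat exact and sub-sampled curvature, respectively. Section 3 discusses the scope of the results, and Appendix A contains the proofs.

**Related works.** To our knowledge, no earlier result proves that damped Newton methods need more iterations than Gauss–Newton to train an NN.

*Gauss–Newton versus Newton.* Martens [16] suggests that the term discarded by Gauss–Newton describes the loss poorly away from the current iterate. Chen [8] compares structural properties of the two matrices. Best McKay et al. [2] show that the Gauss–Newton flow removes the conditioning of the Jacobian from the function-space dynamics, and compare it with Newton's method experimentally.

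The effects behind our bounds have been noticed before. Dauphin et al. [11] and Dudar et al. [13] observe that accommodating negative curvature can make steps small. Dauphin, Agarwala and Mobahi [10] describe how the discarded term becomes sparse and large for sharp activations. Granziol et al. [14] study the broadening of the Hessian spectrum under sub-sampling. We prove that these effects persist along every properly damped trajectory.

*Convergence for wide NNs.* Fast convergence of Gauss–Newton is proved in [1, 4, 22]. Our upper bound in Theorem 4(b) follows the Jacobian stability argument of Zhang, Martens and Grosse [22], with sign changes counted as in [12]. Riedl, Spiliopoulos and Sirignano [18] analyze the regularized Newton method for a fixed activation as $N\to\infty$; see also [19]. We use their block-diagonal plus low-rank decomposition and their neuron-wise form of the step, in a version that needs no invertibility.

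*Lower bounds and sub-sampling.* Worst-case lower bounds for second-order methods [5, 6] use specially constructed objectives and do not compare the two curvature matrices. Upper bounds for trust-region and cubic methods with sub-sampled Hessians are given in [21].

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|v\|_N=|v|/\sqrt N$ for parameter vectors. The vectors of outputs and labels are $f_\theta(\mathbf x)$ and $\mathbf y$. The residual is $r=\mathbf y-f_\theta(\mathbf x)$, and $J$ is the Jacobian of $f_\theta(\mathbf x)$. The gradient and Hessian of $(c,w)\mapsto c\,\sigma(w\cdot x)$ at $\theta^i$ are

$$
s^i(x)=\begin{pmatrix}\sigma(w^i\cdot x)\\ c^i\sigma'(w^i\cdot x)x\end{pmatrix},\qquad
h^i(x)=\begin{pmatrix}0&\sigma'(w^i\cdot x)x^\top\\ \sigma'(w^i\cdot x)x&c^i\sigma''(w^i\cdot x)xx^\top\end{pmatrix}.
$$

## 2 Iteration complexity of Newton's method and the Gauss–Newton method

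### 2.1 Assumptions

We consider two settings. In the first, the loss is smooth and all derivatives are exact.

**Assumption 1** (Exact curvature).

- **A1.** The activation is the softplus function $\sigma(u)=b^{-1}\log(1+e^{bu})$ with sharpness $b\ge1$.
- **A2.** The initial weights are independent, with $c^i_0$ uniform on $\{-1,1\}$ and $w^i_0\sim\mathcal N(0,\mathrm{Id}_d)$.
- **A3.** The inputs are distinct and have first coordinate $1$. Some vertex of their convex hull, say $x^1$, has label $y^1\ne0$.

The constant coordinate supplies the bias of each neuron. The label condition holds for every dataset with labels $\pm1$, for example.

In the second setting, the objective is the risk $L(\theta)=\frac12\mathbb E(y-f_\theta(x))^2$. Up to an additive constant, it equals the excess risk $\mathcal E(\theta)=\frac12\mathbb E(f_\theta(x)-f^*(x))^2$, where $f^*(x)=\mathbb E[y\mid x]$. As in [15, 21], the objective and its gradient are available exactly, and only the curvature is sub-sampled.

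**Assumption 2** (Sub-sampled curvature).

- **B1.** The activation is $\sigma(u)=\max(u,\chi u)$ with $\chi\in[0,1]$. We set $\sigma'(0)=1$ and $\sigma''=0$.
- **B2.** The pair $(x,y)$ has finite second moments, $x$ and $-x$ have the same law, and $|x|\ge1$ almost surely. Given $x$, the label has a density bounded by $D$.
- **B3.** The curvature matrix at step $k$ is computed from $B$ i.i.d. samples that are independent of the past.

### 2.2 Neuron-wise structure of the Newton step

The Hessian of (2) is $H=G+S$. Here $G=\frac1MJ^\top J$ is the Gauss–Newton matrix, and $S$ is block-diagonal with blocks

$$
S^i=-\frac A{NM}\sum_{m=1}^M r^mh^i(x^m). \tag{5}
$$

Evaluating these formulas on a mini-batch, with $M=B$, defines $\widehat H=\widehat G+\widehat S$.

**Lemma 3.** *(a) If $M+1$ of the blocks $S^i$ have an eigenvalue at most $-\nu$, then $\lambda_{\min}(H)\le-\nu$.*

*(b) If $(H+\gamma\,\mathrm{Id})z=-\nabla L(\theta)$, then, with $\Gamma=\gamma NM/A$ and $\zeta=r-Jz$,*

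$$
\Big(\Gamma\,\mathrm{Id}-\sum_m r^mh^i(x^m)\Big)z^i=\sum_m\zeta^ms^i(x^m)\qquad\text{for all } i. \tag{6}
$$

*Proof.* The eigenvectors in (a) have disjoint supports, so they span a space of dimension $M+1$ on which $v^\top Sv\le-\nu|v|^2$. This space contains a nonzero vector with $Jv=0$. For (b), use $-\nabla L=\frac1MJ^\top r$ to write the system as $(\gamma\,\mathrm{Id}+S)z=\frac1MJ^\top\zeta$, and take the $i$-th block. ∎

By (a), just $M+1$ neurons can force a large damping on all the others. By (b), each neuron sees the rest of the NN only through $(\Gamma,r,\zeta)$, which lets us follow it individually.

### 2.3 Separation with the exact Hessian

**Theorem 4.** *Let Assumption 1 hold and let $\eta,\delta\in(0,1)$. There are constants $\tau_*,C_*>0$, depending only on the dataset, $\eta$ and $\delta$, with the following property. Suppose that*

$$
C_*\le A\le\sqrt N/C_*\qquad\text{and}\qquad b=KA\quad\text{with}\quad 1\le K\le A^{1/5}.
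$$

*Then, with probability at least $1-\delta$ over the initialization, both statements below hold.*

*(a) Every sequence of properly damped Newton steps starting at $\theta_0$ satisfies*

$$
L(\theta_k)\ge\tfrac12L(\theta_0)\qquad\text{for all }k\le\tau_*K.
$$

*(b) The Gauss–Newton iteration $\theta_{k+1}=\theta_k+J_k^\dagger r_k$, where $J_k^\dagger$ is the pseudoinverse, satisfies*

$$
L(\theta_{k+1})\le A^{-1/2}L(\theta_k)\qquad\text{for all }k\ge0.
$$

In (a), only accepted steps are counted, and the damping may be chosen with full knowledge of the problem. The steps in (b) are properly damped with $\gamma=0$. Their ratio of actual to predicted decrease is at least $1-A^{-1/2}$, so they also pass the trust-region test. Choosing $K=A^{1/5}$ gives two special cases.

**Corollary 5.** *Under Assumption 1, each of the following holds with probability at least $1-\delta$ for all sufficiently large $N$.*

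*(i) Let $A=N^{1-\beta}$ with $\beta\in(1/2,1)$, and let $b=A^{6/5}$. Then Newton's method needs $\Omega(N^{(1-\beta)/5})$ properly damped steps to halve the loss. Each Gauss–Newton step divides the loss by at least $N^{(1-\beta)/2}$.*

*(ii) For any given $T$, one can fix $A$ and $b$ independently of $N$ so that halving the loss takes more than $T$ properly damped Newton steps, but only one Gauss–Newton step.*

**Remark 6** (Core of the argument). A neuron whose preactivation at $x^1$ lies within $O(1/b)$ of zero has curvature of order $b$. If $M+1$ such neurons have the appropriate sign, then $\Gamma\gtrsim b$, and a step changes the output by only $O(A/b)=O(1/K)$. These neurons form a fraction $O(1/b)$ of the NN, so they have little influence on the Jacobian or on Gauss–Newton.

However, (6) may be singular precisely for these neurons, and one step can throw them far away. We therefore track neurons that are inactive on all other inputs and approach the kink at $x^1$ from below. Their motion is described by increasing scalar maps, whose individual derivatives may be polynomially large. The logarithm of the derivative of their *composition* is bounded by a Riemann sum, which shows that this derivative is also only polynomial. Hence a narrow window just below the singular region is populated at every step.

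**Remark 7** (Sharpness as a scale of the data). Using sharpness $b$ on the data $(x^m,y^m)$ is the same as using the standard softplus on $(bx^m,by^m)$, up to a factor $b^2$ in the loss. Conditions (3)–(4) are invariant under this rescaling. Theorem 4 can thus also be read as a statement about the standard softplus on unnormalized data. It is consistent with [18], where the activation and data are fixed and $A\to\infty$, so that the analogue of $b/A$ tends to zero.

### 2.4 Separation with sub-sampled curvature

For piecewise linear activations, the diagonal layer blocks of the Hessian agree with those of the Gauss–Newton matrix [3]. We show that sampling noise in the remaining blocks is enough to slow Newton's method down.

Let $\nu_k=\max\{0,-\lambda_{\min}(\widehat H_k)\}$. We only require

$$
L(\theta_k)-L(\theta_{k+1})\ge\eta\,\nu_k|\theta_{k+1}-\theta_k|^2. \tag{7}
$$

Properly damped steps with $Q=\widehat H_k$ satisfy (7), since $\gamma\ge\nu_k$ and $\alpha\le1$. Rejected steps satisfy it trivially. It also holds for inexact trust-region steps that pass the ratio test and meet the eigenpoint condition [21, Condition 2]. That condition requires a predicted decrease of at least a constant times $\nu_k$ times the squared radius.

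**Theorem 8.** *Let Assumption 2 hold, let $\delta\in(0,1)$ and $T\ge1$, and suppose that $8\log(8T/\delta)\le B\le N/2$. For every $\theta_0$ and every method satisfying (7), with probability at least $1-\delta$,*

$$
\max_{k\le T}\operatorname{Lip}(f_{\theta_k})\le A\|\theta_0\|_N^2+\frac{48D\sqrt{Bd}\;\mathcal E(\theta_0)}{\eta\delta}\,T\log\frac{6T}\delta .
$$

Gauss–Newton obeys no such limit. For $\varepsilon\in(0,1)$, let $x\in\mathbb R^2$ be uniform on the four segments $\{(\pm1,t):|t|\le\varepsilon\}$ and $\{(t,\pm1):|t|\le\varepsilon\}$, and let

$$
y=x_1x_2/\varepsilon+\text{independent }\mathcal N(0,1)\text{ noise}. \tag{8}
$$

The inputs have isotropic covariance, and $|f^*|\le1$.

**Theorem 9.** *Consider problem (8) with the ReLU activation, $c_0^i=0$, i.i.d. weights $w_0^i\sim\mathcal N(0,\mathrm{Id}_2)$, and batches as in B3. Let $\delta\in(0,1/2)$, $1024/\delta\le B\le N/2$, $A\le N$ and $\varepsilon\le\delta/(16N)$. Each statement below holds with probability at least $1-2\delta$.*

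*(a) Let $T\ge1$ satisfy $8\log(8T/\delta)\le B$ and $T\log(6T/\delta)\le\eta\delta/(40\varepsilon\sqrt B)$. Any given method satisfying (7) has $\mathcal E(\theta_k)\ge\frac12\mathcal E(\theta_0)$ for all $k\le T$.*

*(b) The Gauss–Newton step $\theta_1=\theta_0-\widehat G^\dagger\nabla L(\theta_0)$ gives $\mathcal E(\theta_1)\le\frac{512}{\delta B}\mathcal E(\theta_0)$. Its ratio of actual to predicted decrease is at least $1/4$.*

For $B=\lfloor N/2\rfloor$, $\varepsilon=e^{-N/16}$ and large $N$, one may take $T=\lfloor e^{N/20}\rfloor$. The separation is then exponential in the width.

**Remark 10** (Linear networks). Neither the kink nor the zero output layer is essential. Take $\sigma(u)=u$, inputs uniform on the two segments $\{(\pm1,t):|t|\le\varepsilon\}$, and $f^*(x)=x_2/\varepsilon$ with the same noise. Initialize the neurons in pairs $(1,w)$ and $(-1,w)$ with standard Gaussian $w$, as in [9]. Then Theorem 9 holds for $\varepsilon\le\delta/(24N)$ (see Appendix A.5).

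## 3 Conclusions and limitations

We have shown that the Gauss–Newton matrix can be provably better than the Hessian for training NNs, even when every damped model is convex and every accepted step decreases the loss. The gap is polynomial in the width with exact derivatives and can be exponential with sub-sampled curvature. Its source is the amount of damping needed to make the Newton model convex. That amount is set by a few neurons or by sampling noise, and it then restricts the step in all directions.

**Limitations.** Our results identify regimes in which Gauss–Newton wins, and do not say that it always does. They concern shallow NNs, the squared loss, and damping by a multiple of the identity. They do not cover methods that clip eigenvalues or take their absolute values [11], conjugate gradients stopped without an eigenpoint condition, or line searches with $\alpha\gg1$. Some bound on $\alpha$ is natural here, since large $\alpha$ and $\gamma$ together reproduce gradient descent with an arbitrary learning rate. We have not optimized the exponent $1/5$ in Theorem 4.

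# Supplementary material

## A Proof details for the main results in Section 2

**Further notation.** In Sections A.1–A.3, the letter $C$ denotes positive constants that depend only on the dataset, $\eta$ and $\delta$. They do not depend on $\tau_*$ or $C_*$, which are chosen last. Numbered constants keep their values. We write

$$
\Phi(t)=(1+e^{-t})^{-1},\qquad \rho=\Phi'=\Phi(1-\Phi).
$$

Under A1, we have $\sigma'(u)=\Phi(bu)$, $\sigma''(u)=b\rho(bu)$ and $0\le\sigma(u)-\max(u,0)\le1/b$. Also, $\rho(t)\le\Phi(t)\le e^t$.

### A.1 Auxiliary technical results

**Lemma 11.** *Let $g=\nabla L(\theta)$, let $p(z)=-g\cdot z-\frac12z^\top Qz$ be the predicted decrease, and let $\eta_1,\eta_2\in(0,1)$. The following steps are properly damped.*

*(i) A step with $\alpha=1$ that satisfies (3), or maximizes $p$ over a ball centered at $0$, and decreases $L$ by at least $\eta_1p(z)$. Here $\eta=\eta_1/2$.*

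*(ii) A step with $\alpha=1$ that maximizes $p(z)-\varsigma|z|^3/3$ for some $\varsigma>0$, and decreases $L$ by at least $\eta_1$ times the maximum. Here $\eta=\eta_1/6$.*

*(iii) A step satisfying (3) with $Q+\gamma\,\mathrm{Id}\succeq\eta_2\gamma\,\mathrm{Id}$ and the Armijo condition $L(\theta)-L(\theta^+)\ge-\eta_1\alpha\,g\cdot z$. Here $\eta=\eta_1\eta_2$.*

*Proof.* A global solution of the trust-region subproblem satisfies (3) for some $\gamma\ge0$ [17, Theorem 4.1]. A global solution of the cubic subproblem satisfies (3) with $\gamma=\varsigma|z|$ [7, Theorem 3.1]. Under (3),

$$
-g\cdot z=z^\top(Q+\gamma\,\mathrm{Id})z,\qquad p(z)=\tfrac12z^\top(Q+\gamma\,\mathrm{Id})z+\tfrac12\gamma|z|^2\ge\tfrac12\gamma|z|^2.
$$

In each case, (4) follows by substitution. ∎

**Lemma 12.** *On $(-\infty,-2]$, the functions $\rho$ and $\rho'$ are positive and increasing. For $t\le-2$ and $u\in[0,1]$, we have $\rho(t-u)\le(1-u/4)\rho(t)$.*

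*Proof.* We have $\rho'=\rho(1-2\Phi)$ and $\rho''=\rho(1-6\rho)$, and $\rho\le\Phi<1/8$ on this half-line. In particular, $(\log\rho)'\ge1/2$. It remains to use $e^{-u/2}\le1-u/4$. ∎

The next lemma shows that a large damping forces a short step, even when the system (3) is singular.

**Lemma 13.** *Let A1 hold, and suppose that $\|\theta\|_N\le C_1$ and $|r|\le C_1$. There is a constant $C$, depending also on $C_1$, such that every step satisfying (4) with $\Gamma=\gamma NM/A\ge C$ obeys*

$$
\|z\|_N\le C/\Gamma,\qquad |Jz|+|f_{\theta^+}(\mathbf x)-f_\theta(\mathbf x)|\le CA/\Gamma.
$$

*Proof.* The activation is $1$-Lipschitz and $|\sigma(u)|\le|u|+1$. A displacement $\Delta^i$ therefore changes $c^i\sigma(w^i\cdot x^m)$ by at most $C(1+|\theta^i|+|\Delta^i|)|\Delta^i|$. By the Cauchy–Schwarz inequality,

$$
|f_{\theta+\Delta}(\mathbf x)-f_\theta(\mathbf x)|\le CA\big(\|\Delta\|_N+\|\Delta\|_N^2\big),\qquad |J\Delta|\le CA\|\Delta\|_N. \tag{9}
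$$

Convexity of the square gives $L(\theta)-L(\theta^+)\le\frac1M|r|\,|f_{\theta^+}(\mathbf x)-f_\theta(\mathbf x)|$. Since $\gamma|z|^2=\frac AM\Gamma\|z\|_N^2$ and $\alpha\le1$, condition (4) implies

$$
\eta\Gamma\|z\|_N^2\le C\big(\|z\|_N+\|z\|_N^2\big).
$$

For large $\Gamma$, this yields $\|z\|_N\le C/\Gamma\le1$. The other bounds follow from (9). ∎

### A.2 Proof of Theorem 4(a)

Changing the signs of all labels and outer weights if necessary, we assume $y^1>0$. Let $T=\lfloor\tau_*K\rfloor$. There is nothing to prove if $T=0$, so let $T\ge1$. Since $b=KA\ge K^6$,

$$
T/K\le\tau_*,\qquad T^6/b\le\tau_*^6. \tag{10}
$$

Thus the quantities $CT/K$ and $CT^6/b$ can be made as small as needed by the choice of $\tau_*$. Put

$$
a=|x^1|^2,\qquad \mathbf e=(0,x^1)/\sqrt a\in\mathbb R^{1+d},\qquad t_k^i=b\,w_k^i\cdot x^1,\qquad \ell=\frac1{3T},\qquad E_k=-2-3k\ell.
$$

For $0\le k<T$, the interval $[E_k-2\ell,E_k]$ lies in $[-3,-2]$. We prove by induction that the rescaled damping satisfies

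$$
\Gamma_k\ge ab\,r_k^1\,\rho(E_k-2\ell)\qquad\text{for }0\le k<T. \tag{11}
$$

*Step 1: Consequences of the damping bound.* The outer weights are independent and centered, so $\mathbb E|f_{\theta_0}(\mathbf x)|^2\le CA^2/N\le C/C_*^2$. By Markov's inequality, for $C_*$ large there is an event $\Omega_0$ of probability at least $1-\delta/4$ on which

$$
|f_{\theta_0}(\mathbf x)|\le y^1/4,\qquad \|\theta_0\|_N+1\le C_1.
$$

We also take $C_1\ge|\mathbf y|+y^1$, and work on $\Omega_0$ from now on.

Suppose that $k\le T$ and that (11) holds at all steps $j<k$. We claim that

$$
\|\theta_j-\theta_0\|_N\le Cj/b\le1,\qquad |r_j-r_0|\le Cj/K\le y^1/8\qquad\text{for }j\le k. \tag{12}
$$

Indeed, if (12) holds at some $j<k$, then $\|\theta_j\|_N\le C_1$, $|r_j|\le C_1$ and $r_j^1\ge y^1/2$. Hence (11) gives $\Gamma_j\ge b/C$. Lemma 13 and (10) then give (12) at $j+1$. They also give $|J_jz_j|\le C/K\le y^1/2$. Consequently,

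$$
\Gamma_j\ge b/C,\qquad \zeta_j^1\ge0,\qquad |\zeta_j|\le C\qquad\text{for }j<k. \tag{13}
$$

In Steps 2–5, we fix $k<T$, assume (11) for $j<k$, and write $E=E_k$.

*Step 2: Reduction to scalar maps.* For $j<k$ and $t\le E$, define

$$
\mu_j=\frac{ab\,r_j^1}{\Gamma_j},\qquad \kappa_j=\frac{\alpha_jab\,\zeta_j^1}{\Gamma_j},\qquad v_j(t)=\frac{\kappa_j\Phi(t)}{1-\mu_j\rho(t)},\qquad F_j(t)=t+v_j(t).
$$

Since $E+\ell\le E_j-2\ell\le-2$, the bounds (11) and (13), together with Lemma 12, show that

$$
0<\mu_j\le\frac1{\rho(E+\ell)},\qquad 0\le\kappa_j\le C,\qquad 1-\mu_j\rho(t)\ge\frac\ell4\quad\text{for }t\le E. \tag{14}
$$

Call neuron $i$ *isolated* at time $j$ if $|c_j^i-1|\le1/b$ and $w_j^i\cdot x^m\le-1/2$ for all $m\ge2$. For such a neuron and $m\ge2$, we have $|s^i(x^m)|\le C/b$ and $\|h^i(x^m)\|\le C$. If moreover $t=t_j^i\le0$, the definitions of $h^i$ and $s^i$ give

$$
\Big\|\sum_mr_j^mh^i(x^m)-ab\,r_j^1\rho(t)\,\mathbf e\mathbf e^\top\Big\|\le C\qquad(j\le k), \tag{15}
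$$

$$
\Big|\sum_m\zeta_j^ms^i(x^m)-\sqrt a\,\zeta_j^1\Phi(t)\,\mathbf e\Big|\le C/b\qquad(j<k).
$$

Now let $j<k$ and $t\le E$. Dividing (6) by $\Gamma_j$, we obtain

$$
\big(\mathrm{Id}-\mu_j\rho(t)\mathbf e\mathbf e^\top+R\big)z_j^i=\frac{\sqrt a\,\zeta_j^1\Phi(t)}{\Gamma_j}\mathbf e+p,\qquad \|R\|\le\frac Cb,\quad|p|\le\frac C{b^2}.
$$

Without $R$ and $p$, the solution would be

$$
\bar z=\frac{\sqrt a\,\zeta_j^1\Phi(t)}{\Gamma_j(1-\mu_j\rho(t))}\,\mathbf e,\qquad |\bar z|\le CT/b.
$$

By (14) and (10), the perturbed matrix has an inverse of norm at most $24T$. Hence $|z_j^i-\bar z|\le24T\,|p-R\bar z|\le CT^2/b^2$. The vector $\mathbf e$ has no component along the outer weight, so, with $\xi=CT^2/b$,

$$
|t_{j+1}^i-F_j(t_j^i)|\le\xi,\qquad |c_{j+1}^i-c_j^i|\le CT^2/b^2,\qquad |w_{j+1}^i-w_j^i|\le CT/b. \tag{16}
$$

Call neuron $i$ *eligible* if $c_0^i=1$ and $w_0^i\cdot x^m\le-1$ for all $m\ge2$. Over at most $T$ steps, the last two bounds in (16) change $c^i$ by at most $CT^3/b^2\le1/b$ and each preactivation by at most $CT^2/b\le1/2$. Therefore, an eligible neuron is isolated at time $j\le k$ provided that $t^i_{j'}\le E$ for all $j'<j$.

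*Step 3: Distortion of the composed maps.* Each $v_j$ is nonnegative and nondecreasing on $(-\infty,E]$. Thus $F_j$ is continuous and strictly increasing, and its range contains $(-\infty,E]$. We may therefore define $q_0\le\dots\le q_k$ backwards by

$$
q_k=E,\qquad F_j(q_j)=q_{j+1}-\xi.
$$

We first bound $q_0$ from below. If $q_j\le-4$, then $\mu_j\rho(q_j)\le\rho(-4)/\rho(-3)\le3/4$, so $v_j(q_j)\le Ce^{q_j}$. In that case,

$$
e^{-q_{j+1}}=e^{-\xi}e^{-q_j}e^{-v_j(q_j)}\ge e^{-\xi}\big(e^{-q_j}-C\big).
$$

If $q_j>-4$, then $e^{-q_j}\le e^4$. In both cases, $e^{-q_j}\le e^\xi e^{-q_{j+1}}+C$. Since $T\xi\le1$ and $e^{-q_k}\le e^3$, we conclude that

$$
e^{-q_0}\le C_2T. \tag{17}
$$

Next, suppose that $k\ge1$ and set

$$
\psi(t)=\frac{\rho'(t)}{\rho(E+\ell)-\rho(t)}\qquad(t\le E).
$$

This function is positive and increasing by Lemma 12. From $\Phi'\le\Phi$ and (14), we get $v_j'\le v_j(1+\psi)$. Hence, on $(-\infty,q_j]$,

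$$
1\le F_j'\le D_j:=1+v_j(q_j)\big(1+\psi(q_j)\big).
$$

Because $v_j(q_j)\le q_{j+1}-q_j$, the sum $\sum_j(D_j-1)$ is at most a left Riemann sum of the increasing function $1+\psi$. Using (17) and Lemma 12, we obtain

$$
\prod_{j<k}D_j\le\exp\int_{q_0}^E(1+\psi(t))\,dt
=e^{E-q_0}\,\frac{\rho(E+\ell)-\rho(q_0)}{\rho(E+\ell)-\rho(E)}
\le C_2T\cdot\frac4\ell=12C_2T^2. \tag{18}
$$

For $k=0$, the product is empty and the final bound holds as well.

Consider an eligible neuron with

$$
t_0^i\in\Big[q_0-\frac1{C_3T^3},\,q_0\Big],\qquad C_3=72C_2. \tag{19}
$$

By induction on $j$, using Step 2 and the monotonicity of $F_j$, this neuron stays isolated and satisfies

$$
0\le q_{j+1}-t_{j+1}^i\le D_j(q_j-t_j^i)+2\xi\qquad(j<k).
$$

It follows from (18) and (10) that

$$
0\le E-t_k^i\le12C_2T^2\Big(\frac1{C_3T^3}+2T\xi\Big)\le\frac1{6T}+\frac{CT^5}b\le\ell. \tag{20}
$$

*Step 4: Every starting interval is populated.* Let $\Omega_1$ be the event that every subinterval of $[-1-\log(C_2T),0]$ of length $1/(C_3T^3)$ contains $t_0^i$ for at least $M+1$ eligible neurons. This event depends only on the initialization, and not on $k$ or on the chosen steps.

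By A3, there is a vector $n$ with $n\cdot x^1=0$ and $n\cdot x^m<0$ for all $m\ge2$. Indeed, an affine function exposing the vertex $x^1$ can be written as a linear one by using the constant coordinate. Thus

$$
U=\{w\perp x^1:\ w\cdot x^m<-1-|x^m|\text{ for all }m\ge2\}
$$

is a nonempty relatively open subset of $(x^1)^\perp$. The projection of $w_0^i$ onto $(x^1)^\perp$ is independent of $w_0^i\cdot x^1$ and lies in $U$ with probability at least $1/C$. If it does, and if $c_0^i=1$ and $w_0^i\cdot x^1\in[-1,0]$, then the neuron is eligible, because $|x^1|\ge1$. Therefore, for every interval $I\subset[-b,0]$,

$$
\mathbb P\big(i\text{ is eligible and }t_0^i\in I\big)\ge\frac{|I|}{Cb}.
$$

Cover $[-1-\log(C_2T),0]$ by at most $CT^4$ consecutive cells of length $1/(2C_3T^3)$, starting at $0$. By (10), all of them lie in $[-b,0]$. Since $N\ge A^2$, $b=KA$ and $A\ge K^5$, the number of eligible neurons in each cell is binomial with mean at least

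$$
\frac N{CbT^3}\ge\frac{K^4}{CT^3}\ge\frac T{C\tau_*^4}.
$$

For small $\tau_*$, this mean exceeds $2(M+1)$. Every interval in the definition of $\Omega_1$ contains a cell. Chernoff's inequality and a union bound thus give

$$
\mathbb P(\Omega_1^c)\le CT^4\exp\Big(-\frac T{C\tau_*^4}\Big)\le\frac\delta4
$$

for $\tau_*$ small enough, uniformly in $T\ge1$.

*Step 5: Closing the induction.* On $\Omega_0\cap\Omega_1$, the bound (17) shows that at least $M+1$ eligible neurons satisfy (19). By Step 3, they are isolated at time $k$ and have $t_k^i\in[E-\ell,E]$. For each of them, (15) gives

$$
\mathbf e^\top\Big(\sum_mr_k^mh^i(x^m)\Big)\mathbf e\ge ab\,r_k^1\rho(E-\ell)-C\ge ab\,r_k^1\rho(E-2\ell).
$$

The last inequality holds by (10), since Lemma 12 gives $ab\,r_k^1\big(\rho(E-\ell)-\rho(E-2\ell)\big)\ge b/(CT)$. Now (5), Lemma 3(a) and $H_k+\gamma_k\mathrm{Id}\succeq0$ imply (11) at step $k$.

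*Step 6: Conclusion.* On $\Omega_0\cap\Omega_1$, the bound (11) holds for all $k<T$, so (12) holds up to time $T$. Since $|r_0|\ge3y^1/4$, we have $|r_k|\ge\frac56|r_0|$ for $k\le T$. Hence $L(\theta_k)\ge\frac{25}{36}L(\theta_0)\ge\frac12L(\theta_0)$. ∎

### A.3 Proof of Theorem 4(b)

Let $\mathcal J(\theta)=(\sqrt N/A)J(\theta)$.

*Step 1: The initial Jacobian.* By A3, no two inputs are parallel. The functions $w\mapsto\max(w\cdot x^m,0)$ are therefore linearly independent, since their kinks lie on distinct hyperplanes. Their Gaussian Gram matrix has smallest eigenvalue $16\lambda^2$ for some $\lambda>0$ depending only on the inputs.

By the law of large numbers, for $C_*$ large the matrix $N^{-1/2}\big(\max(w_0^i\cdot x^m,0)\big)_{m,i}$ has $M$-th singular value at least $3\lambda$ with probability at least $1-\delta/4$. It differs by at most $\sqrt M/b\le\lambda$ in norm from the submatrix of $\mathcal J(\theta_0)$ belonging to the outer weights. Hence the $M$-th singular value of $\mathcal J(\theta_0)$ is at least $2\lambda$.

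*Step 2: Stability of the Jacobian.* Let $\omega=A^{-2/3}$, and let $\mathcal B$ be the ball $\|\theta-\theta_0\|_N\le2C_1/(\lambda A)$. By Markov's inequality, with probability at least $1-\delta/4$, at most $C\omega N$ neurons have $\min_m|w_0^i\cdot x^m|\le2\omega$. For any $\theta\in\mathcal B$, at most $CN/(A\omega)^2=C\omega N$ neurons have $\max_m|(w^i-w_0^i)\cdot x^m|>\omega$.

For all other neurons, each $\sigma'(w^i\cdot x^m)$ differs from its initial value by at most $e^{-b\omega}\le A^{-1/3}$. Moreover, since $|c_0^i|=1$, the change of $s^i(x^m)$ for any neuron is at most

$$
C|\theta^i-\theta_0^i|+C\,|\sigma'(w^i\cdot x^m)-\sigma'(w_0^i\cdot x^m)|.
$$

Summing the squares and using $0\le\sigma'\le1$, we obtain

$$
\sup_{\theta\in\mathcal B}\|\mathcal J(\theta)-\mathcal J(\theta_0)\|\le CA^{-1/3}\le\lambda. \tag{21}
$$

*Step 3: Contraction.* Work on $\Omega_0$ and on the events of Steps 1 and 2. Suppose that $\theta_j\in\mathcal B$ and $|r_j|\le2^{-j}C_1$ for all $j\le k$. Then $J_j$ has full row rank, and $z_j=J_j^\dagger r_j$ satisfies $J_jz_j=r_j$ and $\|z_j\|_N\le|r_j|/(\lambda A)$. Summing over $j\le k$ gives $\theta_{k+1}\in\mathcal B$. By (21),

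$$
|r_{k+1}|=\Big|\int_0^1\big(J(\theta_k)-J(\theta_k+uz_k)\big)z_k\,du\Big|\le CA^{-1/3}|r_k|\le A^{-1/4}|r_k|\le\tfrac12|r_k|
$$

for $C_*$ large. This closes the induction and proves (b). The four events used in Sections A.2 and A.3 hold simultaneously with probability at least $1-\delta$. ∎

### A.4 Proof of Theorem 8

We use the following bound of Rudelson and Vershynin [20, Theorem 1.2]. If $Y_1,\dots,Y_n$ are independent with densities bounded by $D$, and $\sum_ma_m^2=1$, then the density of $\sum_ma_mY_m$ is bounded by $\sqrt2D$.

*Step 1: Negative curvature of a mini-batch.* Under B1, formula (5) becomes

$$
\widehat S^i=-\frac AN\begin{pmatrix}0&(u^i)^\top\\u^i&0\end{pmatrix},\qquad u^i=\frac1B\sum_{m=1}^B\big(y^m-f_\theta(x^m)\big)\sigma'(w^i\cdot x^m)\,x^m.
$$

This block has the eigenvalue $-A|u^i|/N$. Let $U_k$ be the $(B+1)$-th largest of the numbers $|u^i|$ at step $k$. Lemma 3(a) gives $\nu_k\ge AU_k/N$.

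*Step 2: A small-ball estimate.* Condition on the past and fix $i$. By symmetry, $\mathbb P(w^i\cdot x\ge0)\ge1/2$. Hoeffding's inequality shows that, except with probability $e^{-B/8}$, at least $B/4$ inputs of the batch satisfy $w^i\cdot x^m\ge0$.

Condition on such a set of inputs. Since $|x^m|\ge1$, there is a coordinate $l$ with $\sum_m\big(\sigma'(w^i\cdot x^m)x_l^m\big)^2\ge B/(4d)$. The labels are conditionally independent, so the $l$-th coordinate of $u^i$ has density at most $2\sqrt2D\sqrt{Bd}$. Hence

$$
\mathbb P(|u^i|\le t)\le6D\sqrt{Bd}\,t+e^{-B/8}.
$$

If $U_k\le t$, then at least $N-B\ge N/2$ neurons have $|u^i|\le t$. With $\Lambda=12D\sqrt{Bd}$, Markov's inequality yields

$$
\mathbb P(U_k\le t)\le\Lambda t+2e^{-B/8}.
$$

*Step 3: Summation over the batches.* Let $X_k=1/(\Lambda U_k)$ and $s_*=4T/\delta$. The assumption on $B$ gives $2e^{-B/8}\le1/s_*$, so $\mathbb P(X_k\ge s)\le2/s$ for $0<s\le s_*$. Therefore

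$$
\mathbb P\Big(\max_{k<T}X_k\ge s_*\Big)\le\frac\delta2,\qquad \mathbb E\min(X_k,s_*)\le2+2\log\frac{s_*}2\le2\log\frac{6T}\delta.
$$

Applying Markov's inequality to the truncated sum, we find that with probability at least $1-\delta$,

$$
\sum_{k<T}\frac1{U_k}\le\frac{4\Lambda T}\delta\log\frac{6T}\delta. \tag{22}
$$

*Step 4: Conclusion.* Summing (7) and using Step 1 gives

$$
\sum_{k<T}AU_k\|\theta_{k+1}-\theta_k\|_N^2\le\mathcal E(\theta_0)/\eta.
$$

By the triangle and Cauchy–Schwarz inequalities, for every $k\le T$,

$$
A\|\theta_k-\theta_0\|_N^2\le\frac{\mathcal E(\theta_0)}\eta\sum_{j<T}\frac1{U_j}.
$$

Finally,

$$
\operatorname{Lip}(f_\theta)\le\frac AN\sum_i|c^i||w^i|\le\frac A2\|\theta\|_N^2\le A\|\theta_0\|_N^2+A\|\theta-\theta_0\|_N^2.
$$

Inserting (22) completes the proof. ∎

### A.5 Proofs of Theorem 9 and Remark 10

*Step 1: The lower bound.* Problem (8) satisfies B2 with $d=2$ and $D=1/\sqrt{2\pi}$. On each segment, $f^*$ is uniform on $[-1,1]$, so $\mathcal E(\theta_0)=1/6$. With probability at least $1-\delta$, we have $A\|\theta_0\|_N^2\le2N/\delta\le1/(8\varepsilon)$. Applying Theorem 8 conditionally on $\theta_0$, we get, with probability at least $1-2\delta$,

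$$
\max_{k\le T}\operatorname{Lip}(f_{\theta_k})\le\frac1{8\varepsilon}+\frac{5\sqrt B}{\eta\delta}\,T\log\frac{6T}\delta\le\frac1{4\varepsilon}.
$$

On each segment, $f_{\theta_k}$ then has standard deviation at most $1/(4\sqrt3)$, while $f^*$ has standard deviation $1/\sqrt3$. Hence $\mathcal E(\theta_k)\ge\frac9{16}\mathcal E(\theta_0)$, which proves (a).

*Step 2: The initial features span the target.* Consider the event that every neuron satisfies $|w^i_{0,1}|>\varepsilon|w^i_{0,2}|$ and $|w^i_{0,2}|>\varepsilon|w^i_{0,1}|$, and that every open quadrant contains two linearly independent weights $w_0^i$. By a union bound and Chebyshev's inequality, it fails with probability at most $4N\varepsilon/\pi+48/N\le\delta$.

On this event, a neuron whose weights have sign vector $q\in\{-1,1\}^2$ satisfies $\sigma(w_0^i\cdot x)=\mathbf 1\{q\cdot x>0\}\,w_0^i\cdot x$ on the support of $x$. Let $V$ be the span of these functions. Its elements are affine on each segment, and it contains $\sigma(q\cdot x)$ for every $q$. In particular, it contains

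$$
f^*(x)=\frac1{2\varepsilon}\sum_qq_1q_2\,\sigma(q\cdot x).
$$

Let $\varphi(x)$ be the vector formed by an $L^2$-orthonormal basis of $V$, and write $f^*=\mathbf a\cdot\varphi$. A function of unit norm that is affine on each segment has square at most $4(1+3t^2/\varepsilon^2)\le16$ at the point with parameter $t$. Hence $|\varphi(x)|^2\le16$. Also, $\mathbb E|\varphi(x)|^2=\dim V\le8$.

*Step 3: The Gauss–Newton step.* Let $\widehat\Sigma=\frac1B\sum_m\varphi(x^m)\varphi(x^m)^\top$. Then $\mathbb E\|\widehat\Sigma-\mathrm{Id}\|_F^2\le\mathbb E|\varphi|^4/B\le128/B$. With probability at least $1-\delta$, we therefore have $\|\widehat\Sigma-\mathrm{Id}\|^2\le128/(\delta B)\le1/4$, and so $\|\widehat\Sigma^{-1}\|\le2$.

Since $c_0=0$, we can write $\nabla_\theta f_{\theta_0}(x)=P\varphi(x)$, where $P$ has full column rank and vanishes in the rows of the inner weights. Thus $\nabla L(\theta_0)=-P\mathbf a$ and $\widehat G=P\widehat\Sigma P^\top$. The step $z=\widehat G^\dagger P\mathbf a$ lies in the range of $P$ and satisfies $P^\top z=\widehat\Sigma^{-1}\mathbf a$. It changes only the outer weights, in which the NN is linear. Hence $f_{\theta_1}=\varphi\cdot\widehat\Sigma^{-1}\mathbf a$, and

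$$
\mathcal E(\theta_1)=\tfrac12\big|\widehat\Sigma^{-1}(\mathrm{Id}-\widehat\Sigma)\mathbf a\big|^2\le\frac{512}{\delta B}\cdot\frac{|\mathbf a|^2}2=\frac{512}{\delta B}\,\mathcal E(\theta_0).
$$

The actual decrease is at least $|\mathbf a|^2/4$, and the predicted decrease is $\frac12\mathbf a^\top\widehat\Sigma^{-1}\mathbf a\le|\mathbf a|^2$. This proves (b).

*Step 4: Linear networks.* In the setting of Remark 10, we have $f_{\theta_0}=0$ and $\mathbb E\|\theta_0\|_N^2=3$, so Step 1 applies when $\varepsilon\le\delta/(24N)$. Step 3 applies with $\varphi(x)=(x_1,\sqrt3x_2/\varepsilon)$, once we check that the NN is linear along the step.

Here $\nabla_{\theta^i}f_{\theta_0}(x)=\frac AN(w_0^i\cdot x,\ c_0^ix)$, so $P$ again has full column rank. A vector in its range has the form $z^i=(w_0^i\cdot v,\ c_0^iv)$ for some $v\in\mathbb R^2$. The only nonlinear term in $f_{\theta_0+z}(x)$ is

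$$
\frac AN\sum_ic_0^i(w_0^i\cdot v)(v\cdot x),
$$

and it cancels within each pair of neurons. ∎
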